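# Necessity and Quasi-Optimality of Non-Orthonormal Bases in Symplectic Model Order Reduction

Claude

*Autonomous unpublished manuscript*

**Abstract.** Large Hamiltonian systems are often replaced by small ones by projection onto a symplectic reduced basis. Buchfink, Bhatt and Haasdonk derived a non-orthonormal basis from an SVD-like decomposition of the snapshots and observed that it yields more accurate reduced models. They also proved that an orthonormal symplectic basis of twice the size matches its projection error. We study the error of the reduced dynamics and find that the gap can be almost as large as the dimension. There are stable linear systems of order $2n$ which the non-orthonormal basis approximates to any prescribed accuracy with two columns, while orthonormal symplectic bases need at least $2n-2$. We then prove that, for exponentially windowed snapshots, the SVD-like decomposition gives a quasi-optimal reduced model of every linear Hamiltonian system. On the time scale of the window, its output error is at most an absolute constant times the square of the first neglected symplectic singular value. No reduced model of the same order, linear or nonlinear, improves on this by more than an absolute factor. The result needs no definite Hamiltonian, no spectral gap and no bound on the system matrix.

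## 1 Introduction

Discretized wave equations, elastic structures and gyroscopic systems lead to Hamiltonian systems that are too large for repeated simulation. Symplectic model order reduction (MOR) [16, 12] projects such a system onto a symplectic reduced-order basis (ROB). The reduced-order model (ROM) is again Hamiltonian.

The ROB is usually chosen to make the projection error of a set of snapshots small. This minimization problem is the Proper Symplectic Decomposition (PSD). Buchfink, Bhatt and Haasdonk [3] showed that most methods for it produce orthonormal ROBs, and they proposed a non-orthonormal method based on Xu's SVD-like decomposition [18]. In their experiments it lowered the error of the ROM by up to an order of magnitude. Their analysis concerns the projection error, for which non-orthonormality saves at most half of the columns. Two questions about the ROM remain. Can orthonormality cost more than this factor two? And is the ROM from the SVD-like decomposition close to the best possible one?

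Later work has also concentrated on the projection error. It includes optimal bases for canonizable systems with periodic solutions [4], Riemannian optimization [6] and quasi-optimal randomized methods within the orthonormal class [9]. The survey [10] notes the absence of an optimality proof for the SVD-like method. For the dynamics, Gruber and Tezaur [8] split the error into a projection term and a deviation from canonical form, and Peng and Carlberg [15] preserve marginal stability with a symplectic balancing. The closest bounds in spirit are those for balanced truncation, which involve the sum of the neglected Hankel singular values [7]; see [2] for spectra in other domains. Nurdin [14] determined when a linear quantum system can be balanced by a symplectic transformation.

The present paper answers both questions for linear Hamiltonian systems. Theorem 1 gives stable systems on which the SVD-like ROB with two columns has arbitrarily small error, whereas every orthonormal symplectic ROB with $2k$ columns has error at least a constant times $\ln((n-1)/k)/\ln n$. Theorem 2 bounds the error of the SVD-like ROM in terms of the symplectic singular values and the weights of [3]. Together with a lower bound, it shows that this ROM is quasi-optimal among all reduced models. Its only hypothesis is a matrix inequality for the snapshots, which an exponential time window guarantees.

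Section 2 introduces the ROM and the snapshot matrices. Section 3 treats orthonormal and non-orthonormal ROBs and compares them with arbitrary reduced models. Section 4 covers loads, parameters and nonlinear terms, and Section 5 concludes.

## 2 Symplectic model reduction

We write $\|\cdot\|$ for the Euclidean and the spectral norm, $\|\cdot\|_F$ for the Frobenius norm and $\operatorname{sv}_j$ for the $j$-th largest singular value. The Poisson matrix $\begin{bmatrix}0&I\\-I&0\end{bmatrix}$ of any even size is denoted by $J$.

### 2.1 The reduced model and its error

A ROB $V\in\mathbb R^{2n\times2k}$ is symplectic if $V^TJV=J$. Its symplectic inverse is $V^+=J^TV^TJ$. If $V$ is also orthonormal, then $V^+=V^T$ and $VV^T$ commutes with $J$ [3, Section 3.1].

Let $H(t)\in\mathbb R^{2n\times 2n}$ be symmetric and continuous in $t$. The full system and its ROM are
$$
\dot x=Ax,\quad A=JH,\qquad\qquad \dot x_r=A_rx_r,\quad A_r=V^+AV=JV^THV,\quad x_r(0)=V^+x(0).
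$$
We denote their flows from time $0$ by $\Phi(t)$ and $\Phi_r(t)$.

**Definition 1 (Reduction error).** For a snapshot matrix $X\in\mathbb R^{2n\times n_s}$, the reduction error of $V$ is
$$
\mathcal E_V(t)=\big(\Phi(t)-V\Phi_r(t)V^+\big)X .
$$

Thus $\mathcal E_V(t)a$ is the error of the ROM for the initial value $Xa$. The PSD functional is $\|\mathcal E_V(0)\|_F^2$.

### 2.2 The SVD-like decomposition

**Proposition 1 (SVD-like decomposition [18]).** For every $X\in\mathbb R^{2n\times n_s}$ there are a symplectic matrix $[s_1,\dots,s_{2n}]$, integers $p,q\ge0$ with $p+q\le n$, numbers $\sigma_1\ge\dots\ge\sigma_p>0$ and orthonormal vectors $y_1,\dots,y_{p+q},z_1,\dots,z_p$ with
$$
X=\sum_{i=1}^p\sigma_i\,(s_iy_i^T+s_{n+i}z_i^T)+\sum_{i=p+1}^{p+q}s_iy_i^T. \tag{1}
$$

Following [3], we call the $\sigma_i$ symplectic singular values, and we put $\sigma_i=0$ for $i>p$. The weighted symplectic singular values $w_i$ are given by $w_i^2=\sigma_i^2(\|s_i\|^2+\|s_{n+i}\|^2)$ for $i\le p$ and $w_i=\|s_i\|$ for $p<i\le p+q$.

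**Definition 2 (SVD-like ROB).** For $\mathcal I\subset\{1,\dots,p\}$, the ROB $V_{\mathcal I}$ consists of the columns $s_i$, $i\in\mathcal I$, followed by the columns $s_{n+i}$, $i\in\mathcal I$. We write $V_k$ if $\mathcal I=\{1,\dots,k\}$.

In [3], the indices with the largest $w_i$ are selected. We put $\Pi_i=y_iy_i^T+z_iz_i^T$ and $\Pi=\sum_{i\in\mathcal I}\Pi_i$. Then (1) gives
$$
M:=X^TJX=\sum_{i=1}^p\sigma_i^2(y_iz_i^T-z_iy_i^T),\qquad V_{\mathcal I}V_{\mathcal I}^+X=X\Pi. \tag{2}
$$

### 2.3 Almost invariant snapshot matrices

**Definition 3 ($\alpha$-invariance).** Let $\alpha\ge0$ and $C=XX^T$. We call $X$ $\alpha$-invariant for $A$ if
$$
-2\alpha C\preceq AC+CA^T\preceq2\alpha C. \tag{3}
$$
If $A$ depends on time, we require (3) at every time.

Every autonomous system produces such snapshot matrices.

**Proposition 2 (Windowed trajectories).** Let $A$ be constant with spectrum in $|\operatorname{Re}\lambda|<\alpha$, and let the columns of $X_0$ be initial values. Then every $X$ with
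$$
XX^T=C:=\alpha\int_{\mathbb R}e^{-2\alpha|t|}\,e^{tA}X_0X_0^Te^{tA^T}\,dt \tag{4}
$$
is $\alpha$-invariant.

*Proof.* Put $Y(t)=e^{tA}X_0X_0^Te^{tA^T}\succeq0$. Since $\dot Y=AY+YA^T$, integration by parts gives
$$
AC+CA^T=2\alpha^2\int_{\mathbb R}\operatorname{sgn}(t)\,e^{-2\alpha|t|}\,Y(t)\,dt,
$$
which implies (3). ∎

For a stable system, any $\alpha>0$ is allowed, and $1/\alpha$ is the time horizon of interest. The matrix (4) equals $\alpha(P_++P_-)$, where $P_\pm$ solve the Lyapunov equations $(\pm A-\alpha I)P_\pm+P_\pm(\pm A-\alpha I)^T=-X_0X_0^T$.

**Remark 1 (Output error).** Since $e^{tA^T}J=Je^{-tA}$, the snapshots (4) satisfy
$$
\|X^TJx\|^2=\alpha\int_{\mathbb R}e^{-2\alpha|t|}\,\|X_0^TJe^{tA}x\|^2\,dt .
$$
This is the windowed energy of the output collocated with $X_0$. If $X_0$ consists of mechanical loads, that output is the displacement at the loads. We therefore call $\|X^TJ\mathcal E_V(t)\|$ the output error. It is unchanged by linear symplectic changes of coordinates.

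Invariance allows us to express both flows in terms of snapshot coefficients.

**Proposition 3 (Coefficient form).** The matrix $X$ is $\alpha$-invariant if and only if $AX=XZ$ for some $Z$ with $\|Z+Z^T\|\le2\alpha$. In this case $Z$ can be chosen continuous in $t$, and
$$
Z^TM+MZ=0. \tag{5}
$$
Let $U(t,s)$ and $U_r(t,s)$ be the propagators of $Z$ and $\Pi Z\Pi$. Both have norm at most $e^{\alpha|t-s|}$, and
$$
\Phi(t)X=XU(t,0),\qquad \mathcal E_{V_{\mathcal I}}(t)=X\Delta(t),\qquad \Delta(t):=U(t,0)-U_r(t,0)\Pi. \tag{6}
$$

*Proof.* If $AX=XZ$, then $AC+CA^T=X(Z+Z^T)X^T$, which gives one direction.

Conversely, assume (3) and let $X^Ty=0$. The quadratic form of the positive semidefinite matrix $2\alpha C-AC-CA^T$ vanishes at $y$. Hence $y$ is in its kernel, which means $CA^Ty=0$. So $\ker X^T$ is $A^T$-invariant and the range of $X$ is $A$-invariant. With the Moore–Penrose inverse $X^\dagger$, the matrix $Z=X^\dagger AX$ therefore satisfies $AX=XZ$. Congruence of (3) with $X^\dagger$ gives $\pm(Z+Z^T)\preceq2\alpha X^\dagger X\preceq 2\alpha I$.

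Equation (5) follows from $A^TJ+JA=0$. The propagator bounds hold because the symmetric parts of $Z$ and $\Pi Z\Pi$ have norm at most $\alpha$. The first identity in (6) follows from $AX=XZ$. By (2), the function $XU_r(t,0)\Pi a$ solves $\dot x=V_{\mathcal I}V_{\mathcal I}^+Ax$ with initial value $V_{\mathcal I}V_{\mathcal I}^+Xa$. It is thus the reconstructed reduced solution. ∎

## 3 The error of symplectic reduced models

### 3.1 Symplectic, orthonormal bases

For an orthonormal symplectic ROB, $A_r=V^TAV$. Its skew-symmetric part is no larger than that of $A$. On the other hand, a matrix of small order with imaginary spectrum cannot have a symmetric part much larger than its skew-symmetric part. This fact is due to Kahan [11], and the sharp constant for the underlying entrywise product is given by Mathias [13]. We prove the version that we need. Let
$$
\gamma_k=\frac1k\sum_{j=1}^k\cot\frac{(2j-1)\pi}{4k},
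$$
and let $B_h$ and $B_s$ denote the Hermitian and the skew-Hermitian part of a matrix $B$.

**Proposition 4 (Kahan's inequality with a perturbation).** Let $B,E\in\mathbb R^{2k\times2k}$, and let $\rho$ be the largest value of $|\operatorname{Re}\lambda|$ on the spectrum of $B+E$. Then
$$
\rho\ge\|B_h\|-\gamma_k\|B_s\|-\sqrt2\,\|E\|_F. \tag{7}
$$
Moreover, $\gamma_1=1$ and
$$
\tfrac13\ln(m/k)\le\gamma_m-\gamma_k\le\ln(m/k)\qquad\text{for }k\le m. \tag{8}
$$

*Proof.* Put $\theta_j=(2j-1)\pi/(2k)$. For integers $l$ with $|l|<2k$,
$$
\operatorname{sgn}(l)=\frac1k\sum_{j=1}^k\cot(\theta_j/2)\sin(l\theta_j).
$$
Indeed, the right side is odd in $l$, and its increment from $l$ to $l+1$ is $k^{-1}\sum_j(\cos l\theta_j+\cos(l+1)\theta_j)$. This equals $1$ for $l=0$ and $0$ for $1\le l\le2k-2$.

Entrywise multiplication by $(e^{\pm\mathrm i(b-a)\theta})_{a,b}$ is a unitary conjugation. Hence the map $\mathcal S$ that multiplies the entry $(a,b)$ by $\operatorname{sgn}(b-a)$ has norm at most $\gamma_k$ for the spectral norm. It is a contraction for the Frobenius norm.

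In a unitary basis in which $B+E$ is upper triangular,
$$
B_h+E_h=\operatorname{diag}(\operatorname{Re}\lambda_j)+\mathcal S(B_s+E_s).
$$
Together with $\|E_h\|_F+\|E_s\|_F\le\sqrt2\|E\|_F$, this proves (7).

The function $f(x)=1/x-\cot x$ has nonnegative Taylor coefficients. Thus $0\le f''\le f''(\pi/2)=16/\pi^3$ on $[0,\pi/2]$. If $\bar f$ is its mean over this interval, the error formula of the midpoint rule gives
$$
\gamma_k=\frac4\pi\sum_{j=1}^k\frac1{2j-1}-\bar f+e_k,\qquad0\le e_k\le\frac1{6\pi k^2}.
$$
It follows that $\frac1{3k}\le\gamma_{k+1}-\gamma_k\le\frac2{2k+1}$. Since $\frac2{2k+1}\le\ln(1+1/k)\le\frac1k$, summation yields (8). ∎

The next proof uses an extremal matrix for (7) that is Hamiltonian. We couple it to one oscillator so that every $J$-invariant subspace containing the oscillation also contains the extremal vector.

**Theorem 1 (Necessity of non-orthonormal bases).** Let $n\ge3$, $0<\varepsilon\le1$ and $\lambda_0>0$. There are a constant symmetric matrix $H\in\mathbb R^{2n\times2n}$ and a $0$-invariant snapshot matrix $X$ with $1\le\|X\|\le2$ such that the following statements hold.

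1. The system is stable, and $\sup_{t\in\mathbb R}\|e^{tA}\|$ is bounded in terms of $n$ alone.
2. The SVD-like ROB with two columns satisfies $\|\mathcal E_{V_1}(t)\|\le\varepsilon$ for all $t\in\mathbb R$. Selection by the weights $w_i$ gives the same ROB.
3. Let $V$ be any symplectic, orthonormal ROB with $2k\le2n-4$ columns. Then
$$
\|\mathcal E_V(0)\|>\eta_k:=\frac{\ln((n-1)/k)}{300\,(2+\ln n)},
$$
or else $A_r$ has an eigenvalue with real part at least $\lambda_0$ and $\|\mathcal E_V(1)\|\ge1$.

*Proof.* We put $m=n-1$ and proceed in three steps.

*(i) An extremal Hamiltonian matrix.* With $\theta_j=(2j-1)\pi/(2m)$, define for $|l|<2m$
$$
h_l=\frac1m\sum_{j=1}^m\sin(l\theta_j)=\begin{cases}\big(m\sin\frac{\pi l}{2m}\big)^{-1},&l\text{ odd},\\0,&l\text{ even}.\end{cases}
$$
Let $K=(h_{b-a})_{a,b=1}^{2m}$. The vectors $u_j=(2m)^{-1/2}(e^{\mathrm ia\theta_j})_a$, $1\le j\le m$, and their conjugates form an orthonormal basis, and $K=\mathrm i\sum_j(u_ju_j^*-\bar u_j\bar u_j^*)$. Hence $K$ is skew-symmetric with $\|K\|=1$.

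The matrix $(|h_{b-a}|)_{a,b}$ is circulant. Its row sums are $m^{-1}\sum_j1/\sin\theta_j=\gamma_m$, because $2/\sin\theta_j=\cot(\theta_j/2)+\cot(\theta_{m+1-j}/2)$.

For $\beta>0$ put
$$
K_\beta=\Big(\frac{h_{b-a}}{\cosh\beta(b-a)}\Big)_{a,b},\qquad \Gamma=\operatorname{diag}\big(e^{\beta(a-m-1/2)}\big)_a,\qquad N=\Gamma^{-1}K_\beta\Gamma .
$$
The matrix $K_\beta$ is skew-symmetric, and $N_{ab}=h_l(1+\tanh\beta l)$ with $l=b-a$. Thus $N_s=K$. The entries of $N_h$ lie in $[0,|h_l|]$ and tend to $|h_l|$ as $\beta\to\infty$. Let $v=(2m)^{-1/2}(1,\dots,1)^T$. We fix $\beta$, depending only on $m$, such that
$$
v^TNv\ge\gamma_m-\frac1{60m},\qquad\|N_s\|=1,\qquad\|N\|\le1+\gamma_m\le2+\ln n. \tag{9}
$$

Define $J'_{ab}=(-1)^a\delta_{a+b,2m+1}$. This matrix is skew-symmetric and orthogonal, and $\Gamma J'\Gamma=J'$. The entry $(J'N)_{ab}$ is $(-1)^a$ times a function of $a+b$, and it vanishes if $a+b$ is odd. So $J'N$ is symmetric, that is, $N$ is Hamiltonian for $J'$.

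*(ii) The system.* After a signed permutation of coordinates, we may write $\mathbb R^{2n}=\mathbb R^2\oplus\mathbb R^{2m}$ and $J=J_2\oplus J'$. Let $e$ be a unit vector in the first summand, and regard $v$ as a vector in the second. Put
$$
T=I+ve^T+Je\,v^TJ,\qquad\mathcal F=\operatorname{span}\{e,Je,v,Jv\}.
$$
The matrix $T-I$ is Hamiltonian and has square zero, so $T=\exp(T-I)$ is symplectic. It acts as a unit shear on each of $\operatorname{span}\{e,v\}$ and $\operatorname{span}\{Je,Jv\}$, and as the identity on $\mathcal F^\perp$. Hence $\|T\|=\|T^{-1}\|=(1+\sqrt5)/2$ and $\|T\|^4<7$.

Choose $\delta>0$ with $2\delta\|\Gamma^{-1}\|\le\varepsilon$. For $L\ge1$, to be fixed below, let
$$
\hat A=L^{-1}J_2\oplus N,\qquad A=L\,T\hat AT^{-1},\qquad X=T\,(I_2\oplus\delta\Gamma^{-1}).
$$
Then $H=J^TA$ is symmetric, $1\le\|X\|\le2$, and $AX=XZ$ with the skew-symmetric matrix $Z=J_2\oplus LK_\beta$. So $X$ is $0$-invariant. Moreover, $A$ is similar to $Z$ through $T(I_2\oplus\Gamma^{-1})$, which depends only on $n$. This proves statement 1.

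We have $M=J_2\oplus\delta^2J'$, so the symplectic singular values are $1,\delta,\dots,\delta$, and $\Pi_1=I_2\oplus0$. By (6), $\mathcal E_{V_1}(t)=X(0\oplus e^{tLK_\beta})$, which has norm at most $\varepsilon$. Since $w_i=\|X\Pi_i\|_F$, we have $w_1^2=3$ and $w_i^2\le2\varepsilon^2$ for $i>1$. This proves statement 2.

*(iii) Orthonormal ROBs.* Let $V$ be as in statement 3, and assume $\eta:=\|\mathcal E_V(0)\|\le\eta_k$. Put $Q=I-VV^T$. From $Xe=e+v$ and $XJe=Je$ we obtain $\|Q(e+v)\|\le\eta$ and $\|QJe\|\le\eta$. Since $Q$ commutes with $J$,
$$
\|Qe\|=\|QJe\|\le\eta,\qquad\|Qv\|=\|QJv\|\le2\eta.
$$
The squares of these four numbers sum to at most $10\eta^2<1$. Thus $VV^T$ is injective on $\mathcal F$, and $2k\ge4$.

By the SVD, there are orthonormal bases $f_1,\dots,f_4$ of $\mathcal F$ and $v_1,\dots,v_{2k}$ of the range of $V$ with $f_i^Tv_j=\delta_{ij}\cos\varphi_i$ and $0\le\varphi_i\le\pi/2$. The matrices
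$$
W=[v_1,\dots,v_{2k}],\qquad W'=[f_1,\dots,f_4,v_5,\dots,v_{2k}]
$$
have orthonormal columns, and
$$
\|W-W'\|_F^2=2\sum_i(1-\cos\varphi_i)\le2\sum_i\sin^2\varphi_i\le20\eta^2.
$$

The range of $W'$ contains $\mathcal F$. Both this range and its orthogonal complement are therefore invariant under $T$. With $T_r=W'^TTW'$ and $B=W'^T\hat AW'$, it follows that $L^{-1}W'^TAW'=T_rBT_r^{-1}$. Consequently $A_r/L$ is similar to $B+E$, where
$$
E=L^{-1}T_r^{-1}(W^TAW-W'^TAW')T_r .
$$
By (9),
$$
\sqrt2\,\|E\|_F\le2\sqrt2\,\|T\|^4\,\|\hat A\|\,\|W-W'\|_F\le90\,(2+\ln n)\,\eta\le\tfrac3{10}\ln(m/k).
$$
We also have $\|B_s\|\le1$ and, as $v\in\mathcal F$, $\|B_h\|\ge v^TNv$. Since $k\le m-1$ implies $\ln(m/k)\ge1/m$, Proposition 4 yields
$$
\rho\ge\Big(\frac13-\frac3{10}\Big)\ln\frac mk-\frac1{60m}\ge\frac1{60m}.
$$

The spectrum of the Hamiltonian matrix $A_r$ is symmetric about the imaginary axis. So $A_r$ has an eigenvalue with real part at least $L/(60m)$, and
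$$
\|\mathcal E_V(1)\|\ge e^{L/(60m)}\operatorname{sv}_{2n}(X)-\|X\|.
$$
The matrix $X$ is invertible and does not depend on $L$. One sufficiently large $L$ thus proves statement 3 for all $V$. ∎

**Remark 2 (Comparison with the projection error).** In this example, $\mathcal F$ has a symplectic, orthonormal basis with four columns and projection error at most $\varepsilon$, in agreement with [3, Section 3.3]. The Complex SVD minimizes the PSD functional among orthonormal symplectic ROBs [3, Section 3.1]. For small $\varepsilon$, it therefore gives an unstable ROM for every $2\le k\le n-2$. The Hamiltonian of the example is necessarily indefinite, since a definite one makes every symplectic ROM stable.

### 3.2 Symplectic, non-orthonormal bases

We first show that such instabilities cannot occur for the SVD-like ROB.

**Proposition 5 (Growth of the reduced flow).** If $X$ is $\alpha$-invariant and $V=V_{\mathcal I}$, then $\|A_r+A_r^T\|\le2\alpha$. In particular, $\|\Phi_r(t)\|\le e^{\alpha|t|}$.

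*Proof.* Let $\Sigma=\operatorname{diag}(\sigma_i^2)_{i\in\mathcal I}\oplus\operatorname{diag}(\sigma_i^2)_{i\in\mathcal I}$. By (1), $C(V^+)^T=V\Sigma$. Congruence of (3) with $V^+$ gives
$$
\pm(A_r\Sigma+\Sigma A_r^T)\preceq2\alpha\Sigma.
$$
Since $\Sigma$ commutes with $J$ and $J^TA_rJ=-A_r^T$, the same inequalities hold with $A_r$ and $A_r^T$ exchanged. Their sum is $\pm(R\Sigma+\Sigma R)\preceq4\alpha\Sigma$ with $R=A_r+A_r^T$. Testing with the eigenvectors of $R$ gives $\|R\|\le2\alpha$. ∎

**Remark 3 (Balancing).** Condition (3) makes $C$ and $J^TCJ$ solutions of the two Lyapunov inequalities for $A-\alpha I$. These matrices are related as in Nurdin's criterion for symplectic balancing [14], and Proposition 5 follows the usual stability argument for balanced truncation.

An error bound needs a further idea. The coupling between retained and neglected coefficients can be as large as $\|Z\|$ when the symplectic singular values have no gap. We therefore compare the two flows through a smooth cutoff, which appears only in the proof. Let
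$$
\chi(u)=\cos^2(\pi u/2)\ \text{ for }|u|\le1,\qquad\chi(u)=0\ \text{ otherwise}.
$$
The Fourier estimate used below is standard in the theory of operator Lipschitz functions [1].

**Proposition 6 (Commutator estimate).** Let $Z$ satisfy (5) and $\|Z+Z^T\|\le2\alpha$. For $d>0$ put $F=\sum_{i\le p}\chi(d/\sigma_i^2)\,\Pi_i$. Then
$$
\|M(I-F)\|\le\frac\pi2\,d,\qquad\|M(ZF-FZ)\|\le\pi^{3/2}\alpha\,d. \tag{10}
$$

*Proof.* The first bound follows from $0\le1-\chi(u)\le\pi|u|/2$.

For the second, we use an orthonormal eigenbasis of the Hermitian matrix $\mathrm iM$, with eigenvalues $\nu_a$. For $\nu_a\ne0$ put $u_a=d/\nu_a$. In this basis $F$ is diagonal, with entries $\chi(u_a)$ for $\nu_a\ne0$ and $0$ otherwise. With $R=Z+Z^T$, equation (5) reads $MZ-ZM=-RM$, that is,
$$
(\nu_a-\nu_b)Z_{ab}=-\nu_bR_{ab}. \tag{11}
$$

The entry $(a,b)$ of $\mathrm iM(ZF-FZ)$ is $\nu_aZ_{ab}(F_{bb}-F_{aa})$. It vanishes if $\nu_a=0$. By (11), it also vanishes if $\nu_b=0\ne\nu_a$. For distinct nonzero $\nu_a$ and $\nu_b$, (11) shows that it equals
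$$
-d\,\frac{\chi(u_a)-\chi(u_b)}{u_a-u_b}\,R_{ab}=-d\,R_{ab}\int_0^1\chi'\big(\theta u_a+(1-\theta)u_b\big)\,d\theta. \tag{12}
$$
The right side is also correct for $\nu_a=\nu_b\ne0$, because then $R_{ab}=0$ by (11).

Write $\chi'(u)=\int\psi(\xi)e^{\mathrm i\xi u}\,d\xi$. We have $\chi'\in H^1(\mathbb R)$ with $\|\chi'\|_{L^2}=\pi/2$ and $\|\chi''\|_{L^2}=\pi^2/2$. The Cauchy–Schwarz inequality and Plancherel's theorem give
$$
\|\psi\|_{L^1}^2\le\int\frac{d\xi}{\pi^2+\xi^2}\int(\pi^2+\xi^2)|\psi|^2\,d\xi=\frac{\pi^2\|\chi'\|_{L^2}^2+\|\chi''\|_{L^2}^2}{2\pi}=\frac{\pi^3}4 .
$$
For fixed $\xi$ and $\theta$, the matrix with entries $e^{\mathrm i\xi\theta u_a}R_{ab}\,e^{\mathrm i\xi(1-\theta)u_b}$ is a principal submatrix of $R$ multiplied by two unitary matrices. Hence the matrix (12) has norm at most $d\,\|\psi\|_{L^1}\|R\|\le\pi^{3/2}\alpha d$. ∎

**Theorem 2 (Error of the SVD-like reduced model).** Let $H(t)$ be symmetric and continuous, and let $X$ be $\alpha$-invariant for $A(t)=JH(t)$. Let $V=V_{\mathcal I}$, and let $\tau$ be the largest $\sigma_i$ with $i\notin\mathcal I$. Denote by $X_\tau$ the matrix (1) with each $\sigma_i$, $i\le p$, replaced by $\min(\sigma_i,\tau^2/\sigma_i)$. Then
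$$
\mathcal E_V(t)=X_\tau\,\Xi(t)\qquad\text{with}\qquad\|\Xi(t)\|\le c(t):=(4+6\alpha|t|)\,e^{\alpha|t|}. \tag{13}
$$
In particular, the output error satisfies
$$
\|X^TJ\mathcal E_V(t)\|\le c(t)\,\tau^2, \tag{14}
$$
and the state error of $V_k$ satisfies
$$
\|\mathcal E_{V_k}(t)\|_F^2\le c(t)^2\Big(\sum_{i=k+1}^{p+q}w_i^2+\sum_{i=1}^k\Big(\frac{\sigma_{k+1}}{\sigma_i}\Big)^4w_i^2\Big). \tag{15}
$$

*Proof.* Take $d>0$ with $d\ge\tau^2$, and let $F$ be as in Proposition 6. Since $\chi(d/\sigma_i^2)=0$ for every neglected $i\le p$, we have $F=F\Pi$. As $U_r$ commutes with $\Pi$,
$$
\frac{\partial}{\partial s}\big[U(t,s)\,F\,U_r(s,0)\Pi\big]=-U(t,s)\,\big(Z(s)F-FZ(s)\big)\,U_r(s,0)\Pi .
$$
We integrate from $0$ to $t$ and insert the result in (6). This gives
$$
\Delta(t)=U(t,0)(I-F)-(I-F)U_r(t,0)\Pi+\int_0^tU(t,s)\big(Z(s)F-FZ(s)\big)U_r(s,0)\Pi\,ds .
$$
By (5), $MU(t,s)=U(s,t)^TM$. After multiplying the last identity by $M$, we can therefore apply (10) to each term. We obtain
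$$
\|M\Delta(t)\|\le\big(\pi+\pi^{3/2}\alpha|t|\big)e^{\alpha|t|}\,d .
$$
We let $d$ decrease to $\tau^2$. We also have $\|\Delta(t)\|\le2e^{\alpha|t|}$ from (6).

Put
$$
D=I-\sum_{\sigma_i>\tau}\big(1-\tau^2/\sigma_i^2\big)\Pi_i,
$$
so that $X_\tau=XD$. If $\tau>0$, then $D^{-2}\preceq I+\tau^{-4}M^TM$. The matrix $\Xi=D^{-1}\Delta$ thus satisfies
$$
\|\Xi(t)\|\le\Big(4+\big(\pi+\pi^{3/2}\alpha|t|\big)^2\Big)^{1/2}e^{\alpha|t|}\le c(t).
$$
If $\tau=0$, then $M\Delta=0$ and $D$ is the orthogonal projection onto $\ker M$, so we can take $\Xi=\Delta$. This proves (13).

Estimate (14) follows from $\|MD\|\le\tau^2$. For $V=V_k$, the expression in parentheses in (15) is $\|X_\tau\|_F^2$. ∎

The first sum in (15) is the projection error computed in [3, Section 3.2]. If $\sigma_i$ and $w_i$ are comparable to the same geometric sequence, the second sum has the same order. The factor $c(t)$ does not depend on $n$, $k$ or $\|A\|$, so it is unaffected by mesh refinement.

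### 3.3 Comparison with arbitrary reduced models

At a fixed time, a reduced model of order $r$ encodes the initial value by $r$ numbers and computes an approximate state from them. We allow any continuous encoder $\mathrm{enc}:\mathbb R^{2n}\to\mathbb R^r$ and any decoder $\mathrm{dec}:\mathbb R^r\to\mathbb R^{2n}$. Both may depend on the time. The following bound is the standard argument for nonlinear widths [5].

**Proposition 7 (Lower bound).** If $X$ is $\alpha$-invariant, then for every matrix $O$ with $2n$ columns
$$
\sup_{\|a\|\le1}\big\|O\big(\Phi(t)Xa-\mathrm{dec}(\mathrm{enc}(Xa))\big)\big\|\ge e^{-\alpha|t|}\operatorname{sv}_{r+1}(OX).
$$

*Proof.* We may assume that the right side is positive. Consider the unit sphere in the span of the leading $r+1$ right singular vectors of $O\Phi(t)X$. By the Borsuk–Ulam theorem, it contains a point $a$ with $\mathrm{enc}(Xa)=\mathrm{enc}(-Xa)$. For one of $\pm a$, the error is at least $\|O\Phi(t)Xa\|\ge\operatorname{sv}_{r+1}(OXU(t,0))$. Finally, $\|U(t,0)^{-1}\|\le e^{\alpha|t|}$. ∎

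**Corollary 1 (Quasi-optimality of the output error).** Let $X$ be $\alpha$-invariant and $k\le p$. Every reduced model of order $2k$ has output error at least $e^{-\alpha|t|}\sigma_{k+1}^2$, and the ROM of $V_k$ has output error at most $c(t)\sigma_{k+1}^2$. For $\alpha|t|\le1/4$, this ROM is thus optimal up to a factor $10$.

*Proof.* Apply (14) and Proposition 7 with $O=X^TJ$. By (2), $\operatorname{sv}_{2k+1}(M)=\sigma_{k+1}^2$. The ratio of the bounds is at most $5.5\,e^{1/2}<10$. ∎

We turn to the state error. In [3, Section 3.3], it is shown that $2k$ symplectic columns match the projection error of the best $k$-dimensional subspace. The next result carries this over to the dynamics.

**Corollary 2 (State error with twice the order).** Let $X$ be $\alpha$-invariant. Let $G$ be a constant symmetric matrix with $I\preceq G\preceq\kappa^2I$ and $\pm(A^TG+GA)\preceq2\alpha G$. Let $k<n$, and let $\epsilon>0$ satisfy $\epsilon\ge\operatorname{sv}_{k+1}(X)$. If $V$ is the ROB $V_k$ of the augmented matrix $\tilde X=[X,\ \epsilon\kappa^{-1}JG^{1/2}]$, then its reduction error for $X$ satisfies
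$$
\|\mathcal E_V(t)\|\le2\kappa\,c(t)\,\epsilon .
$$

*Proof.* From $AJ=-JA^T$ we get
$$
A(JGJ^T)+(JGJ^T)A^T=-J(A^TG+GA)J^T.
$$
So $\tilde X$ is $\alpha$-invariant. It has full row rank and hence $n$ positive symplectic singular values $\tilde\sigma_i$.

Let $P$ project orthogonally onto the leading $k$ right singular vectors of $\tilde X$, and put $\tilde M=\tilde X^TJ\tilde X$. The difference $\tilde M-(I-P)\tilde M(I-P)$ has rank at most $2k$. With Weyl's inequality for $\tilde X\tilde X^T$, this gives
$$
\tilde\sigma_{k+1}^2=\operatorname{sv}_{2k+1}(\tilde M)\le\operatorname{sv}_{k+1}(\tilde X)^2\le2\epsilon^2.
$$
The matrix $\epsilon\kappa^{-1}G^{1/2}\mathcal E_V(t)$ is a block of the matrix estimated in (14) for $\tilde X$. Its norm is therefore at most $2c(t)\epsilon^2$, and $G\succeq I$ completes the proof. ∎

Every autonomous system with $\sup_t\|e^{tA}\|\le K_0$ admits such a $G$ with $\kappa=K_0^2$, namely $K_0^2$ times the time average of $e^{tA^T}e^{tA}$. In Theorem 1, $K_0$ depends only on $n$ and $\operatorname{sv}_3(X)\le\varepsilon$. For orthonormal ROBs, Corollary 2 therefore fails with any constant and any number of columns below $2n-2$.

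For a definite Hamiltonian, neither the augmentation nor the doubling is needed. By Williamson's theorem [17], a positive definite $H$ can be written as $S^T\Omega S$ with $S$ symplectic and $\Omega=\operatorname{diag}(\omega_j)\oplus\operatorname{diag}(\omega_j)$, where the $\omega_j>0$ are the frequencies of the system. The matrix
$$
G=S^TS=H(-A^2)^{-1/2}
$$
is positive definite and symplectic. It satisfies $A^TG+GA=0$, so $\|G^{1/2}x\|$ is a conserved norm.

**Corollary 3 (State error with the same order).** Let $H$ be constant and positive definite with smallest frequency $\omega$. Let $X$ be $\alpha$-invariant, and put $\vartheta=1+2\alpha/\omega$. Then $q=0$, and for $k\le p$
$$
\|G^{1/2}\mathcal E_{V_k}(t)\|\le\vartheta\,c(t)\operatorname{sv}_{2k+1}(G^{1/2}X).
$$
If the weights are computed in the norm $\|G^{1/2}\cdot\|$, then $2\sigma_i^2/\vartheta\le w_i^2\le2\vartheta\sigma_i^2$. The ROB selected by these weights satisfies the same error bound with $\vartheta^2$ in place of $\vartheta$.

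*Proof.* If $q>0$, then $x=s_{p+1}$ lies in the range of $X$ and is $J$-orthogonal to it. This range contains $Ax$, which contradicts $x^TJAx=-x^THx<0$.

So $V_p$ spans the range of $X$, and $AV_p=V_p\hat A$ with $\hat A=J\hat H$ and $\hat H=V_p^THV_p$. Put $\hat G=V_p^TGV_p=\hat H(-\hat A^2)^{-1/2}$. By Williamson's theorem for $\hat H$, this matrix is symplectic, $\hat A^T\hat G+\hat G\hat A=0$ and $\hat H\succeq\omega\hat G$.

Let $x$ be a unit eigenvector of $\hat G$ for its largest eigenvalue $\lambda\ge1$. Then $\hat GJx=\lambda^{-1}Jx$. Put $a=x^T\hat Hx$ and $b=(Jx)^T\hat H(Jx)$. The identity $(Jx)^T(\hat A^T\hat G+\hat G\hat A)x=0$ gives $b=a/\lambda^2$. With $a\ge\omega\lambda$ and Proposition 5,
$$
\omega(\lambda-\lambda^{-1})\le a-b=(Jx)^T(\hat A+\hat A^T)x\le2\alpha.
$$
Thus $\lambda\le\vartheta$. The eigenvalues of $\hat G$ come in reciprocal pairs, so $\vartheta^{-1}I\preceq\hat G\preceq\vartheta I$.

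By (1), this gives the bounds for $w_i$ as well as
$$
\|G^{1/2}X_\tau\|\le\vartheta^{1/2}\tau,\qquad\sigma_{k+1}\le\vartheta^{1/2}\operatorname{sv}_{2k+1}(G^{1/2}X).
$$
For $V_k$ we have $\tau=\sigma_{k+1}$. Under selection by weights, every neglected $w_i^2$ is at most $2\vartheta\sigma_{k+1}^2$, and so $\tau\le\vartheta\sigma_{k+1}$. Both error bounds now follow from (13). ∎

By Proposition 7 with $O=G^{1/2}$, these bounds are again optimal up to the stated factors and $e^{\alpha|t|}$.

## 4 Forced, parametric and nonlinear systems

One SVD-like ROB serves a whole family of systems if the loads, the parameters and the nonlinear terms act through the columns of a fixed matrix $B$. An example is an elastic structure with point loads and variable or nonlinear springs.

**Proposition 8 (A common ROB).** Let $H$ be constant, and let $X$ be as in Proposition 2 with $X_0=[B,\ \alpha^{-1}AB]$. Let $V$ and $\tau$ be as in Theorem 2.

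1. We have $B=Xb$ for a matrix $b$ with $\|b\|^2\le2$. In particular, Theorem 2 covers the trajectories that start in the columns of $B$.
2. Let $\Theta(t,\mu)$ be symmetric and continuous in $t$ with $\|\Theta(t,\mu)\|\le\ell$. Then $X$ is $(\alpha+2\ell\sigma_1^2)$-invariant for all systems with the matrices $H+J^TB\,\Theta(t,\mu)B^TJ$. Theorem 2 and Corollary 1 apply to all of them with the same ROB.
3. Consider the Hamiltonian $\frac12x^THx+\mathcal W(t,B^TJx)$. Assume that $g(t,y)=\nabla_y\mathcal W(t,y)$ is continuous and $\ell$-Lipschitz in $y$. Let $x(0)=Xa$, let $x_r$ solve the symplectic ROM, and put $g_r(t)=g(t,B^TJVx_r(t))$. Then, for $t\ge0$,
$$
\|X^TJ(x(t)-Vx_r(t))\|\le c(t)\,e^{2\ell\sigma_1^2t}\,\tau^2\Big(\|a\|+\sqrt2\int_0^t\|g_r(s)\|\,ds\Big).
$$

*Proof.* Let $y\in\mathbb R^{2n}$ and $\xi(t)=B^Te^{tA^T}y$. Integrating the derivative of $e^{-2\alpha|t|}\|\xi\|^2$ over both half-lines gives
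$$
2\|B^Ty\|^2\le\int_{\mathbb R}e^{-2\alpha|t|}\big(3\alpha\|\xi\|^2+\alpha^{-1}\|\dot\xi\|^2\big)\,dt\le3\,y^TCy.
$$
Hence $BB^T\preceq2XX^T$, and statement 1 holds with $b=X^\dagger B$.

Statement 2 follows from Proposition 3 and
$$
(A+B\Theta B^TJ)X=X(Z+b\,\Theta\,b^TM),\qquad\|b\,\Theta\,b^TM\|\le2\ell\sigma_1^2 .
$$

In statement 3, the systems are $\dot x=Ax+Bg(t,B^TJx)$ and $\dot x_r=A_rx_r+V^+Bg_r$. By variation of constants, $e=x-Vx_r$ satisfies
$$
e(t)=\mathcal E_V(t)a+\int_0^t\mathcal E_V(t-s)\,b\,g_r(s)\,ds+\int_0^tXe^{(t-s)Z}b\,\big(g(s,B^TJx(s))-g_r(s)\big)\,ds .
$$
We apply $X^TJ$ and use (14) and $\|B^TJe\|\le\sqrt2\|X^TJe\|$. For $\varphi(t)=e^{-\alpha t}\|X^TJe(t)\|$, this gives
$$
\varphi(t)\le(4+6\alpha t)\,\tau^2\Big(\|a\|+\sqrt2\int_0^t\|g_r(s)\|\,ds\Big)+2\ell\sigma_1^2\int_0^t\varphi(s)\,ds .
$$
Gronwall's inequality completes the proof. ∎

**Remark 4 (Pooled snapshots).** The experiments in [3] pool snapshots of different Hamiltonians. A pooled matrix need not satisfy (3), and Corollary 3 does not extend to it in general.

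To see this, let $r=n-1$ be even, and let $\xi\in\mathbb R^r$ have entries $\pm r^{-1/2}$ with sum zero. Choose an orthogonal matrix $O$ with first row $r^{-1/2}(1,\dots,1)$ and $O\xi=(r-1)^{-1/2}(0,1,\dots,1)^T$. With $\Lambda=\operatorname{diag}(1,\epsilon,\dots,\epsilon^{r-1})$, put
$$
X=\begin{bmatrix}\Lambda O\\\xi^T\end{bmatrix}\oplus\begin{bmatrix}\Lambda O\\0\end{bmatrix}.
$$
As $\epsilon\to0$, columns $j$ and $r+j$ of $\sqrt r\,X$ tend to $e_1\pm e_n$ and $e_{n+1}$. For small $\epsilon$ they are therefore, up to a common factor, a conjugate pair of columns of a symplectic matrix $S_j$ whose norm is bounded by an absolute constant. This pair is $0$-invariant for the well-conditioned definite Hamiltonian $H_j=(S_jS_j^T)^{-1}$.

The pooled matrix $X$ is within $\epsilon$ of a matrix of rank three. However, $\sigma_i=\epsilon^{i-1}$ and $w_i^2=2\sigma_i^2+1/(r-1)$ for $2\le i\le r$. The squared projection error of every SVD-like ROB with $2k$ columns is thus at least $(r-k)/(r-1)$.

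## 5 Summary and conclusions

We compared symplectic bases by the error of the reduced dynamics. For the projection error, orthonormality costs at most a factor two in the basis size. For the dynamics of a stable linear system, it can raise the required size from $2$ to at least $2n-2$.

The non-orthonormal basis of Buchfink, Bhatt and Haasdonk avoids this obstruction when it is computed from exponentially windowed trajectories. Its ROM grows at most at the rate $\alpha$ of the window, and its error is bounded by the symplectic singular values and their weights. For the output error on the time scale of the window, it is optimal up to an absolute factor among all reduced models of the same order. In this setting, preserving the Hamiltonian structure costs only a constant, and nonlinear encoders gain only a constant.

The upper bounds are stated in continuous time and require the inequality (3). They do not cover arbitrary finite samples of a trajectory, and Remark 4 shows that general parametric families need an additional hypothesis. A natural next step is a version of Theorem 2 for snapshots produced by a symplectic integrator.

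## References

1. A. B. Aleksandrov, V. V. Peller. Operator Lipschitz functions. *Russian Math. Surveys* 71 (2016).
2. A. Borghi, T. Breiten, S. Gugercin. Balanced truncation with conformal maps. arXiv:2405.15656.
3. P. Buchfink, A. Bhatt, B. Haasdonk. Symplectic model order reduction with non-orthonormal bases. *Math. Comput. Appl.* 24 (2019). arXiv:1902.10523.
4. P. Buchfink, S. Glas, B. Haasdonk. Optimal bases for symplectic model order reduction of canonizable linear Hamiltonian systems. *IFAC-PapersOnLine* 55 (2022).
5. R. DeVore, R. Howard, C. Micchelli. Optimal nonlinear approximation. *Manuscripta Math.* 63 (1989).
6. B. Gao, N. T. Son, T. Stykel. Optimization on the symplectic Stiefel manifold: SR decomposition-based retraction and applications. arXiv:2211.09481.
7. K. Glover. All optimal Hankel-norm approximations of linear multivariable systems and their $L^\infty$-error bounds. *Internat. J. Control* 39 (1984).
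8. A. Gruber, I. Tezaur. Variationally consistent Hamiltonian model reduction. arXiv:2404.15315.
9. R. Herkert, P. Buchfink, B. Haasdonk, J. Rettberg, J. Fehr. Error analysis of randomized symplectic model order reduction for Hamiltonian systems. arXiv:2405.10465.
10. J. S. Hesthaven, C. Pagliantini, N. Ripamonti. Structure-preserving model order reduction of Hamiltonian systems. arXiv:2109.12367.
11. W. Kahan. Every $n\times n$ matrix $Z$ with real spectrum satisfies $\|Z-Z^*\|\le\|Z+Z^*\|(\log_2n+0.038)$. *Proc. Amer. Math. Soc.* 39 (1973).
12. B. Maboudi Afkham, J. S. Hesthaven. Structure preserving model reduction of parametric Hamiltonian systems. *SIAM J. Sci. Comput.* 39 (2017).
13. R. Mathias. The Hadamard operator norm of a circulant and applications. *SIAM J. Matrix Anal. Appl.* 14 (1993).
14. H. I. Nurdin. Structures and transformations for model reduction of linear quantum stochastic systems. arXiv:1308.6062.
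15. L. Peng, K. Carlberg. Structure-preserving model reduction for marginally stable LTI systems. arXiv:1704.04009.
16. L. Peng, K. Mohseni. Symplectic model reduction of Hamiltonian systems. *SIAM J. Sci. Comput.* 38 (2016).
17. J. Williamson. On the algebraic problem concerning the normal forms of linear dynamical systems. *Amer. J. Math.* 58 (1936).
18. H. Xu. An SVD-like matrix decomposition and its applications. *Linear Algebra Appl.* 368 (2003).
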